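# Byzantine-Robust Distributed SGD: A Short Proof of the Tight Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust aggregation protects distributed stochastic gradient descent (SGD) from Byzantine workers at the price of a non-vanishing error. Ruan, Wang and Liu (2026) bounded this error under general data heterogeneity, for smooth nonconvex objectives and under the Polyak-Łojasiewicz (PL) condition. Their main theorem concerns local momentum, and its proof couples three recursions through six lemmas. We replace these by one half-page lemma. The idea is to measure all honest momenta in a single norm adapted to the aggregation rule, after which the method can be analyzed as if there were one worker. The proof has the same assumptions, allows a wider range of parameters, and gives smaller constants. We also give short proofs of the bounds without momentum and of both lower bounds.

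## 1. Introduction

In distributed learning, a server trains a model from the updates of many workers, some of which may be Byzantine and send arbitrary vectors (Blanchard et al., 2017). The usual defense is to aggregate the updates robustly. This gives **robust distributed SGD (R-DSGD)** and its variant with **local momentum (R-DSGD-M)**.

Ruan, Wang and Liu (2026), cited below as RWL, analyzed both methods for $(b,\kappa)$-robust rules under $(G,B)$-bounded dissimilarity. Their main result (Theorems 3.4 and 3.6, stated formally as B.7 and B.8) is that R-DSGD-M converges at rate $\mathcal O(1/\sqrt T)$, or $\mathcal O(1/T)$ under the PL condition. The remaining error has order $\kappa G^2/(1-\kappa B^2)$ and does not involve the noise. Two obstacles make the proof long.

The first is that *momentum produces two errors*. The average honest momentum deviates from the gradient, and the individual momenta drift from their average. Each error is given its own recursion.

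The second is *feedback between the recursions*. The deviation is driven by the length of the last step, which is bounded in turn by the gradient, the deviation and the drift. Closing this loop takes a three-term Lyapunov function with staggered time indices, a regularity condition on the stepsizes, and five coefficient estimates.

We avoid both obstacles. For a tuple $v$ of honest vectors with mean $\bar v$ and empirical variance $\operatorname{Var}(v)$, put
$$\|v\|_\kappa^2:=\|\bar v\|^2+\kappa\operatorname{Var}(v).\tag{1}$$
We track one error: the distance, in this norm, from the honest momenta to the gradient at the *new* iterate. The workers' update contracts it by convexity. The server's update increases it by at most $L$ times the step length, and the descent inequality pays for that step directly. The step length is never estimated.

**Table 1.** The two proofs for R-DSGD-M, with stepsizes $\gamma_t\le 1/(cL)$ and momentum $\beta_t=1-c\gamma_tL$.

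| | RWL | This paper |
|---|---|---|
| Errors tracked | deviation and drift | one distance |
| Lyapunov function | three terms, staggered in time | two terms, at the same time |
| One-step inequality | Lemmas B.1–B.5 | Lemma B.1 |
| Extra condition for that inequality | $\frac23\gamma_t\le\gamma_{t+1}\le\gamma_t$ | none |
| Momentum constant | $c=36$ | any $c\ge6$ |
| Heterogeneity | $\kappa B^2<1/56$ | $\kappa B^2<1/10$ |

**Related work.** Local momentum was analyzed as a defense by Karimireddy et al. (2021; 2022), Farhadkhani et al. (2022) and Allouah et al. (2023a). These works estimate the deviation and the drift separately. The proof closest to that of RWL is by Gupta et al. (2025), who use a three-term Lyapunov function for sparsified full gradients. Later analyses of related algorithms also carry a separate drift estimate (Malinovsky et al., 2026; Xiang et al., 2026). For exact local gradients, Gaucher et al. (2026) reduce robust aggregation to an inexact gradient oracle. That reduction is memoryless, so it does not capture the removal of noise by local momentum.

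Several of our tools are known. Adding a squared tracking error to the objective is standard for momentum methods without adversaries (Cutkosky & Orabona, 2019; Ghadimi et al., 2020; Fatkhullin et al., 2023; Gao et al., 2024). We keep the negative squared step in the descent inequality as Li et al. (2021) do, and as Gorbunov et al. (2023) do for Byzantine variance reduction. Lemma A.1 adapts the biased-SGD argument of Ajalloeian & Stich (2020), and Lemma A.2 is of the type studied by Chung (1954). Our lower bounds modify the two-worker examples of RWL. The step we have not seen elsewhere is the use of the norm (1) to reduce R-DSGD-M to the one-worker argument.

**Our contributions.**

- **Upper bounds.** We prove all four convergence theorems of RWL, with constants at least as good term by term. With one extra parameter, the same proof lets R-DSGD-M reach every $\kappa B^2<1$.
- **Lower bounds.** We prove both lower bounds without outside convergence theorems. The constants are uniform over $\kappa B^2<1$, and the one for heterogeneity is exact.

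**Paper outline.** Section 2 fixes the setting. Sections 3 and 4 state the upper and lower bounds, and Section 5 concludes. The proofs are in Appendices A–C, with the central argument in Appendix B.1.

**Notation.** The Euclidean norm is $\|\cdot\|$. For $v=(v_i)_{i\in\mathcal H}$ with $|\mathcal H|=h$, we write $\bar v=\frac1h\sum_i v_i$ and $\operatorname{Var}(v)=\frac1h\sum_i\|v_i-\bar v\|^2$. Expectation conditional on everything before round $t$ is $\mathbb E_t$. Finally, $\Pi_t(\rho):=\prod_{j=1}^t(1-\rho\gamma_j)$.

## 2. Problem Setup and Algorithmic Framework

### 2.1. Problem Setup

There are $n$ workers, of which $b<n/2$ are Byzantine. The rest form a set $\mathcal H$ of size $h=n-b$ and hold differentiable functions $f_i:\mathbb R^d\to\mathbb R$. The objective is $f:=\frac1h\sum_{i\in\mathcal H}f_i$. We assume $f^*:=\inf f>-\infty$ and set $\Delta_0:=f(x^0)-f^*$. The five assumptions below are those of RWL.

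**Assumption 2.1** (Smoothness). The gradient $\nabla f$ is $L$-Lipschitz.

This has the standard consequences
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2,\qquad \|\nabla f(x)\|^2\le2L(f(x)-f^*).\tag{2}$$

**Assumption 2.2** (PL condition). For some $\mu>0$ and all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$.

We exclude the trivial case of constant $f$, so that (2) gives $\mu\le L$.

**Assumption 2.3** ($(G,B)$-bounded dissimilarity). For all $x$,
$$\frac1h\sum_{i\in\mathcal H}\|\nabla f_i(x)-\nabla f(x)\|^2\le G^2+B^2\|\nabla f(x)\|^2.$$

### 2.2. The R-DSGD-M Framework

The method starts from $x^0$ and $m_i^0=0$, and uses deterministic parameters $\gamma_t>0$ and $\beta_t\in[0,1)$. In round $t\ge1$, each honest worker draws a stochastic gradient $g_i^t$ at $x^{t-1}$, and
$$m_i^t=\beta_tm_i^{t-1}+(1-\beta_t)g_i^t\quad(i\in\mathcal H),\qquad g^t=\mathcal A(m_1^t,\dots,m_n^t),\qquad x^t=x^{t-1}-\gamma_tg^t.$$
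The Byzantine inputs to the aggregation rule $\mathcal A$ are arbitrary and may depend on the current honest messages. R-DSGD is the case $\beta_t\equiv0$. We write $m^t=(m_i^t)_{i\in\mathcal H}$.

**Assumption 2.4** (Stochastic oracle). Given the past, the errors $\xi_i^t:=g_i^t-\nabla f_i(x^{t-1})$, $i\in\mathcal H$, are independent, with $\mathbb E_t\xi_i^t=0$ and $\mathbb E_t\|\xi_i^t\|^2\le\sigma^2$.

**Assumption 2.5** ($(b,\kappa)$-robustness; Allouah et al., 2023a). There is $\kappa\ge0$ such that, for all $v_1,\dots,v_n$ and every subtuple $v$ of $n-b$ of them,
$$\|\mathcal A(v_1,\dots,v_n)-\bar v\|^2\le\kappa\operatorname{Var}(v).$$

## 3. Convergence Analysis of R-DSGD and R-DSGD-M

Assumptions 2.1 and 2.3–2.5 hold throughout this section. For the PL results, we call the stepsizes *$\rho$-slow* if
$$1/\gamma_t-1/\gamma_{t-1}\le\rho/2\qquad(t\ge2).$$
This covers constant stepsizes and the two-phase schedules of RWL. When $\sigma=0$, the requirement can be dropped from both PL theorems.

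### 3.1. Analysis of R-DSGD

Suppose that $\kappa B^2<1$ and $\gamma_t\le1/(2L)$. The next two theorems are proved in Appendix A.

**Theorem 3.1 (Nonconvex case).** *If $\gamma_t\equiv\gamma$, then for every $T\ge1$, R-DSGD satisfies*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|^2\le\frac1{1-\kappa B^2}\left(\frac{2\Delta_0}{\gamma T}+\frac{2L\gamma\sigma^2}h+\kappa(G^2+\sigma^2)\right).$$

**Theorem 3.2 (PL case).** *Let Assumption 2.2 hold, put $\rho=\mu(1-\kappa B^2)$, and let the stepsizes be $\rho$-slow. Then for every $t\ge1$, R-DSGD satisfies*
$$\mathbb Ef(x^t)-f^*\le\Delta_0\Pi_t(\rho)+\frac1\rho\left(\frac{2L\gamma_t\sigma^2}h+\frac{\kappa(G^2+\sigma^2)}2\right).$$

### 3.2. Analysis of R-DSGD with Momentum

Suppose that $\kappa B^2<1/10$. Fix $c\ge6$, and let $\gamma_t\le1/(cL)$ and $\beta_t=1-c\gamma_tL$. Write $\sigma_\kappa^2:=(1/h+\kappa)\sigma^2$. The next two theorems form the main result and are proved in Appendix B.

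**Theorem 3.3 (Nonconvex case).** *If $\gamma_t\equiv\gamma$, then for every $T\ge1$, R-DSGD-M satisfies*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|^2\le\frac1{1-10\kappa B^2}\left(\frac{4\Delta_0}{\gamma T}+10\,cL\gamma\sigma_\kappa^2+10\,\kappa G^2\right).$$

**Theorem 3.4 (PL case).** *Let Assumption 2.2 hold, put $\rho=\mu(1-10\kappa B^2)$, and let the stepsizes be $\rho$-slow. Then for every $t\ge1$, R-DSGD-M satisfies*
$$\mathbb Ef(x^t)-f^*\le2\Delta_0\Pi_t(\rho)+\frac{10}\rho\left(cL\gamma_t\sigma_\kappa^2+\frac{\kappa G^2}2\right).$$

With momentum, every noise term is proportional to the stepsize, so only heterogeneity contributes to the error floor.

### 3.3. Discussions and General Remarks

**Recovering the nonconvex bounds.** Theorem 3.1 of RWL assumes $\gamma L\le\delta<1/4$ and $C_1:=\frac12-2\delta-(\frac12+\delta)\kappa B^2>0$. Its bound is
$$\frac1{C_1}\left(\frac{\Delta_0}{\gamma T}+\frac{2L\gamma\sigma^2}h+\Big(\frac12+\delta\Big)\kappa(G^2+\sigma^2)\right).$$
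Since $2C_1\le1-\kappa B^2$, our Theorem 3.1 implies it. Their Theorem B.7 takes $c=36$ and $\kappa B^2<1/56$, and its bound is
$$\frac1{1-56\kappa B^2}\left(\frac{6\Delta_0}{\gamma T}+\Big(\frac{432}h+2016\kappa\Big)L\gamma\sigma^2+56\kappa G^2\right).$$
Our Theorem 3.3 improves each term. It also covers the value $c=32$ printed in their main text. For both methods, $\gamma\propto1/\sqrt T$ gives the rate $\mathcal O(1/\sqrt T)$.

**Recovering the PL bounds.** For $T\ge2$, $k=\lfloor T/2\rfloor$ and $s_0>2$, the schedule of RWL is
$$\gamma_t=\frac2{\alpha s_t},\qquad s_t=s_0+\max\{t-k,0\}.\tag{3}$$
Put $E_T:=(s_0-1)^2e^{-2(k-1)/s_0}/T^2$. Lemma A.3 evaluates our bounds on this schedule at $t=T-1$.

Without momentum, RWL take $\alpha=2\mu C_1\le\rho$. Theorem 3.2 then gives
$$\mathbb Ef(x^{T-1})-f^*\le4\Delta_0E_T+\frac{8L\sigma^2}{h\alpha^2T}+\frac{\kappa(G^2+\sigma^2)}{2\alpha}.$$
Their Theorem A.5 has the same first term, twice the other two, and further nonnegative terms.

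With momentum, they take $c=36$ and $\alpha=\frac38\mu(1-56\kappa B^2)\le\frac38\rho$. Theorem 3.4 then gives
$$\mathbb Ef(x^{T-1})-f^*\le\frac12\Delta_0E_T+\Big(\frac{540}h+540\kappa\Big)\frac{L\sigma^2}{\alpha^2T}+\frac{2\kappa G^2}\alpha.$$
In their Theorem B.8 the three coefficients are $2$, $648/h+3024\kappa$ and $21$, and there is one further nonnegative term.

**The whole range $\kappa B^2<1$.** The constant $10$ comes from weighting the two parts of (1) equally. The following refinement is not needed for the theorems of RWL.

**Proposition 3.5.** *Let $0<\theta\le1$, $c\ge6/\theta$ and $\gamma_t\le\theta/(cL)$. Then Section 3.2 remains valid with $10$ replaced everywhere by $(1+\theta)(1+4\theta)$ and with $\sigma_\kappa^2=(1/(\theta h)+\kappa)\sigma^2$.*

Taking $\theta$ small admits any $\kappa B^2<1$ and brings the floor in Theorem 3.3 arbitrarily close to $\kappa G^2/(1-\kappa B^2)$. Theorem 4.1 shows that this value cannot be lowered.

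## 4. Lower Bounds for Byzantine Errors

Fix $\mu>0$ and $\kappa B^2<1$. As in RWL, the instances have $n=2$, $b=0$, $d=1$ and $f(x)=\mu x^2/2$, so that $L=\mu$, and the rule commits the largest error that Assumption 2.5 permits. Since $f-f^*=|f'|^2/(2\mu)$, each statement about the gradient gives the corresponding statement about the objective gap.

The starting point is arbitrary. The stepsizes and momentum parameters obey the bounds of Section 3.1 or 3.2 and may depend on $T$. We require only that $\sum_{t<T}\gamma_t\to\infty$ as $T\to\infty$. This holds for constant stepsizes, for $\gamma\propto1/\sqrt T$, and for (3). The proofs are in Appendix C.

### 4.1. The Impact of Data Heterogeneity

**Theorem 4.1.** *For every $G\ge0$, there are a noiseless instance with $(G,B)$-bounded dissimilarity and a $(0,\kappa)$-robust rule for which both methods satisfy*
$$\lim_{T\to\infty}|f'(x^{T-1})|^2=\frac{\kappa G^2}{1-\kappa B^2}.$$

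**Comparison to previous lower bounds.** Allouah et al. (2023b) give a bound for general algorithms in terms of $b/n$. For the two methods considered here, the proof of Theorem 4.1 in RWL ends with $\kappa G^2/(8(1-\frac34\kappa B^2))$. A different choice of coefficients in their example gives the exact value, including its divergence as $\kappa B^2\to1$.

### 4.2. The Impact of Stochastic Noise

**Theorem 4.2.** *For every $\sigma\ge0$, there are an instance with $(0,B)$-bounded dissimilarity satisfying Assumption 2.4 and a $(0,\kappa)$-robust rule for which R-DSGD satisfies*
$$\liminf_{T\to\infty}\mathbb E|f'(x^{T-1})|^2\ge\frac{\kappa\sigma^2}{8(1-\kappa B^2)}.$$

**Comparison to previous lower bounds.** Karimireddy et al. (2021) showed that permutation-invariant methods have a noise floor. RWL obtain $\kappa\sigma^2/(8(1-\frac14\kappa B^2))$ by checking the hypotheses of two SGD convergence theorems. Our proof follows only the mean of the iterate.

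## 5. Conclusion

Measured in the norm (1), the deviation and the drift of local momentum form a single error. The convergence theory of RWL then follows from convexity, the triangle inequality and the descent inequality. We have not determined whether one fixed momentum constant $c$ suffices for all $\kappa B^2<1$.

## A. Proof of the Convergence Results for R-DSGD

### A.1. Notation and Technical Lemmas

Within a fixed round $t$, we drop the index from $\gamma_t$, $\beta_t$, $g^t$ and $\xi^t$. Put $p=\nabla f(x^{t-1})$ and $u_i=\nabla f_i(x^{t-1})-p$, so that $g_i^t=p+u_i+\xi_i$. Assumptions 2.3 and 2.4, together with $\operatorname{Var}(\xi)\le\frac1h\sum_i\|\xi_i\|^2$, give
$$\bar u=0,\qquad\operatorname{Var}(u)\le G^2+B^2\|p\|^2,\qquad\mathbb E_t\|\bar\xi\|^2\le\frac{\sigma^2}h,\qquad\mathbb E_t\operatorname{Var}(\xi)\le\sigma^2.\tag{4}$$
We also use the identity
$$-2\langle p,v\rangle=\|v-p\|^2-\|p\|^2-\|v\|^2.\tag{5}$$

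**Lemma A.1.** *If $\gamma L\le1/2$, then R-DSGD satisfies*
$$\mathbb E_tf(x^t)\le f(x^{t-1})-\frac\gamma2(1-\kappa B^2)\|p\|^2+\frac{L\sigma^2}h\gamma^2+\frac{\kappa(G^2+\sigma^2)}2\gamma.$$

*Proof.* Let $v=g-\bar\xi$. Then $v-p$ is the aggregation error, so Assumption 2.5, $\mathbb E_t\xi=0$ and (4) give
$$\mathbb E_t\|v-p\|^2\le\kappa\,\mathbb E_t\operatorname{Var}(u+\xi)\le\kappa(G^2+B^2\|p\|^2+\sigma^2).$$
By (2), $\mathbb E_t\bar\xi=0$ and $\|g\|^2\le2\|v\|^2+2\|\bar\xi\|^2$,
$$\mathbb E_tf(x^t)\le f(x^{t-1})+\mathbb E_t\big[-\gamma\langle p,v\rangle+\gamma^2L\|v\|^2\big]+\gamma^2L\sigma^2/h.$$
By (5) and $\gamma L\le1/2$, the bracket is at most $\frac\gamma2(\|v-p\|^2-\|p\|^2)$. ∎

The next lemma solves the scalar recursion in both PL theorems.

**Lemma A.2.** *Let $a_1,a_2\ge0$ and $0<\rho\gamma_t\le1$. Suppose that the stepsizes are $\rho$-slow or that $a_2=0$. If $U_t\le(1-\rho\gamma_t)U_{t-1}+a_2\gamma_t^2+a_1\gamma_t$ for $t\ge1$, then*
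$$U_t\le U_0\Pi_t(\rho)+(2a_2\gamma_t+a_1)/\rho.$$

*Proof.* Set $\gamma_0=\gamma_1$. Slowness says that $(1-\rho\gamma_t/2)\gamma_{t-1}\le\gamma_t$. Since $1-\rho\gamma_t\le(1-\rho\gamma_t/2)^2$, it follows that $(1-\rho\gamma_t)\gamma_{t-1}\le\gamma_t-\rho\gamma_t^2/2$. Hence $W_t:=(2a_2\gamma_t+a_1)/\rho$ satisfies the recursion with the inequality reversed. If $a_2=0$, this holds without slowness. Subtracting gives $U_t-W_t\le(1-\rho\gamma_t)(U_{t-1}-W_{t-1})$. Iterate and use $W_0\ge0$. ∎

The last lemma serves only for the comparison in Section 3.3.

**Lemma A.3.** *If $0<\alpha\le\rho$ and $\rho\gamma_t\le1$, then the schedule (3) is $\rho$-slow, $\gamma_{T-1}\le4/(\alpha T)$, and $\Pi_{T-1}(\rho)\le4E_T$. If also $2\alpha\le\rho$, then $\Pi_{T-1}(\rho)\le E_T/4$.*

*Proof.* The increments of $1/\gamma_t$ are at most $\alpha/2$, and $s_{T-1}\ge s_0-1+T/2$. Bound $1-2/s_t$ by $e^{-2/s_0}$ for $t<k$ and by $((s_t-1)/s_t)^2$ for $t\ge k$. The product telescopes:
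$$\Pi_{T-1}(\rho)\le\Pi_{T-1}(\alpha)\le e^{-2(k-1)/s_0}(s_0-1)^2/s_{T-1}^2\le4E_T.$$
If $2\alpha\le\rho$, use instead $\Pi_{T-1}(\rho)\le\Pi_{T-1}(\alpha)^2$ and $s_{T-1}^2\ge2(s_0-1)T$. ∎

### A.2. Proof of Theorems 3.1 and 3.2

Take total expectations in Lemma A.1. Summing over $t=1,\dots,T$ and using $f(x^T)\ge f^*$ gives Theorem 3.1. Under the PL condition, $\frac12(1-\kappa B^2)\|p\|^2\ge\rho(f(x^{t-1})-f^*)$. Lemma A.2 with $U_t=\mathbb Ef(x^t)-f^*$ then gives Theorem 3.2. ∎

## B. Proof of the Convergence Results for R-DSGD-M

### B.1. The Lyapunov Function

The right side of (1) is a nonnegative quadratic form, so $\|\cdot\|_\kappa$ is a Euclidean norm (a seminorm if $\kappa=0$). We identify $y\in\mathbb R^d$ with the constant tuple $(y,\dots,y)$, for which $\|y\|_\kappa=\|y\|$. Define
$$e_t:=\|m^t-\nabla f(x^t)\|_\kappa,\qquad V_t:=f(x^t)-f^*+we_t^2,\qquad w:=\frac3{cL}\le\frac1{2L}.$$
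Since $m^0=0$, (2) gives $V_0\le2\Delta_0$. We keep the notation $p,u,\xi$ of Appendix A.1.

**Lemma B.1.** *With the parameters of Section 3.2, for every $t\ge1$,*
$$\mathbb E_tV_t\le V_{t-1}-\gamma_tD_t+5cL\sigma_\kappa^2\gamma_t^2+5\kappa G^2\gamma_t,\qquad D_t:=\frac{1-10\kappa B^2}2\|\nabla f(x^{t-1})\|^2+e_{t-1}^2.$$

*Proof.* Let $\eta=1-\beta=c\gamma L$. Let $R=\|m^t-p\|_\kappa$ be the error after the workers have updated and before the server moves.

**The workers' update.** We have $m^t-p=\beta(m^{t-1}-p)+\eta u+\eta\xi$. The first two terms are determined by the past, and the third has conditional mean zero. Convexity of $\|\cdot\|_\kappa^2$ and (4) give
$$\mathbb E_tR^2\le\beta e_{t-1}^2+\eta\big(\kappa G^2+\kappa B^2\|p\|^2+\eta\sigma_\kappa^2\big).\tag{6}$$

**The server's update.** This part holds for every realization. By Assumption 2.5,
$$\|g-p\|^2\le2\|\bar m^t-p\|^2+2\kappa\operatorname{Var}(m^t)=2R^2.$$
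Hence (2) and (5) give
$$f(x^t)\le f(x^{t-1})-\frac\gamma2\|p\|^2+\gamma R^2-\frac\gamma2(1-\gamma L)\|g\|^2.\tag{7}$$
The gradient moves by at most $\gamma L\|g\|$, so $e_t\le R+\gamma L\|g\|$. Using $2wL\le1$ and $R\|g\|\le R^2+\|g\|^2/4$, we get
$$we_t^2\le wR^2+\gamma R\|g\|+\frac{\gamma^2L}2\|g\|^2\le(w+\gamma)R^2+\frac\gamma2\Big(\frac12+\gamma L\Big)\|g\|^2.\tag{8}$$
Add (7) and (8). Since $\gamma L\le1/4$, the terms in $\|g\|^2$ have a nonpositive sum, and
$$V_t\le f(x^{t-1})-f^*-\frac\gamma2\|p\|^2+(w+2\gamma)R^2.\tag{9}$$

Finally, $w\eta=3\gamma$, so $(w+2\gamma)\beta\le w-\gamma$ and $(w+2\gamma)\eta\le5\gamma$. Take $\mathbb E_t$ in (9) and insert (6). ∎

### B.2. Proof of Theorem 3.3

Take total expectations in Lemma B.1. They are finite by induction, because $V_t,D_t\ge0$. Summing over $t=1,\dots,T$ and using $V_T\ge0$ and $V_0\le2\Delta_0$ gives
$$\frac1T\sum_{t=1}^T\mathbb ED_t\le\frac{2\Delta_0}{\gamma T}+5cL\gamma\sigma_\kappa^2+5\kappa G^2.$$
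Drop $e_{t-1}^2$ from $D_t$ and divide by $(1-10\kappa B^2)/2$. ∎

### B.3. Proof of Theorem 3.4

The PL condition and $\rho w\le Lw\le1$ give $D_t\ge\rho V_{t-1}$. Apply Lemma A.2 with $U_t=\mathbb EV_t$, $a_2=5cL\sigma_\kappa^2$ and $a_1=5\kappa G^2$. The claim follows from $f(x^t)-f^*\le V_t$ and $V_0\le2\Delta_0$. ∎

### B.4. Proof of Proposition 3.5

Repeat Appendix B.1 with
$$\|v\|_\kappa^2=\frac{1+\theta}2\Big(\frac{\|\bar v\|^2}\theta+\kappa\operatorname{Var}(v)\Big),\qquad w=\frac{1+2\theta}{cL}\le\frac\theta{2L}.$$
The steps change as follows.

1. The last term of (6), with the new $\sigma_\kappa^2$, is multiplied by $(1+\theta)/2$.
2. Young's inequality gives $\|g-p\|^2\le(1+1/\theta)\|\bar m^t-p\|^2+(1+\theta)\kappa\operatorname{Var}(m^t)=2R^2$, so (7) is unchanged.
3. Constant tuples satisfy $\|y\|_\kappa\le\|y\|/\sqrt\theta$. Thus $V_0\le2\Delta_0$ still holds, and $we_t^2\le wR^2+\gamma\sqrt\theta R\|g\|+\frac12\gamma^2L\|g\|^2$. So (8) holds with $w+\theta\gamma$ in place of $w+\gamma$.
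4. The coefficient of $R^2$ in (9) becomes $w'=w+(1+\theta)\gamma$. Since $w\eta=(1+2\theta)\gamma$ and $\eta\le\theta\le1$, we have $w'\beta\le w-\theta\gamma$ and $w'\eta\le(1+4\theta)\gamma$.

Put $K=(1+\theta)(1+4\theta)$. Lemma B.1 now holds with $10$, $5$ and $e_{t-1}^2$ replaced by $K$, $K/2$ and $\theta e_{t-1}^2$. Since $\rho w\le\theta$, Appendices B.2 and B.3 apply as before. ∎

## C. Proof of the Lower Bounds

Put $r=\sqrt\kappa B<1$ and $q=1-r^2$. For two scalars, $\operatorname{Var}(v)=(v_1-v_2)^2/4$. Both rules below are therefore $(0,\kappa)$-robust.

### C.1. Lower Bound for Heterogeneity

*Proof of Theorem 4.1.* Take quadratics vanishing at $0$ and a linear rule:
$$f_{1,2}'(x)=\mu x\pm\big(rB\mu x+\sqrt q\,G\big),\qquad\mathcal A(v_1,v_2)=\frac{v_1+v_2}2-\sqrt\kappa\,\frac{v_1-v_2}2.$$
Assumption 2.3 follows from the Cauchy-Schwarz inequality and $r^2+q=1$. Moreover, $\mathcal A(f_1',f_2')=F'$, where
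$$F(x)=\frac{q\mu}2(x-\hat x)^2,\qquad\mu\hat x=G\sqrt{\kappa/q}.$$
By linearity, $g^t=\beta_tg^{t-1}+(1-\beta_t)F'(x^{t-1})$ with $g^0=0$. The iterates are thus those of the same method run on $F$ by a single worker, with $\kappa=\sigma=0$. The function $F$ is $L$-smooth and has PL constant $q\mu$. Theorem 3.2 or 3.4 gives
$$F(x^{T-1})\le2F(x^0)\exp\Big(-q\mu\sum_{t<T}\gamma_t\Big)\to0.$$
Hence $|f'(x^{T-1})|^2\to(\mu\hat x)^2=\kappa G^2/q$. ∎

### C.2. Lower Bound for Randomness

*Proof of Theorem 4.2.* Take
$$f_{1,2}(x)=(1\pm B)\frac{\mu x^2}2,\qquad\mathcal A(v_1,v_2)=\frac{v_1+v_2}2-\sqrt\kappa\,\frac{|v_1-v_2|}2.$$
Worker 2 has no noise. The noise $\xi_1$ of worker 1 is $0$ with probability $r$, and is otherwise $\pm\sigma/\sqrt{1-r}$ with equal probabilities. Assumptions 2.3 (with $G=0$) and 2.4 hold.

For every real $y$, the inequality $|a+s|+|a-s|\ge2s$ gives
$$\mathbb E\,|By+\xi_1/2|\ge rBy+\tfrac12\sigma\sqrt{1-r}.$$
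Write $y^t=f'(x^t)=\mu x^t$ and $\hat y=\sigma\sqrt{\kappa(1-r)}/(2q)$. Then $\mathbb E_tg^t\le q(y^{t-1}-\hat y)$, and so
$$\mathbb Ey^t-\hat y\ge(1-q\mu\gamma_t)(\mathbb Ey^{t-1}-\hat y).$$
The factors are nonnegative, and their product over $t<T$ tends to $0$. Hence $\liminf_T\mathbb Ey^{T-1}\ge\hat y\ge0$. By Jensen's inequality,
$$\liminf_{T\to\infty}\mathbb E\big[(y^{T-1})^2\big]\ge\hat y^2=\frac{\kappa\sigma^2}{4(1+r)q}\ge\frac{\kappa\sigma^2}{8q}.\qquad∎$$
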